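# A short proof of the error bound for regularized learning of Koopman operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereverzyev and Solodky proved that a general regularization scheme recovers the Koopman operator on a reproducing kernel Hilbert space from $m$ samples with accuracy of order $m^{-1/4}$. We give a short, self-contained proof of their estimate for all sample sizes and all values of the regularization parameter. The error is split into two terms, and both are bounded by one inequality between quadratic forms. No square roots or inverses of operators occur, and the required concentration inequality is derived from the convexity of a scalar function.

*Key words:* Koopman operator, general regularization scheme, reproducing kernel Hilbert space, empirical norm.

## 1 Introduction

The Koopman operator describes how the expected values of observables evolve under a dynamical system. Recovering it from data in a reproducing kernel Hilbert space (RKHS) leads to an equation with a compact covariance operator, and so calls for regularization. Tikhonov's method is analyzed, for example, in [7, 8], and methods based on spectral truncation in [9, 13]. Pereverzyev and Solodky [12, Theorem 4.1] obtained one estimate for a whole class of methods, with no condition on the decay of eigenvalues. The purpose of this note is to simplify its proof.

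The difficulty is that the error is measured in a norm determined by the true covariance operator, while the approximation is built from the empirical one. In [12] the two are connected by perturbing their square roots, in the tradition of [1]. Another common approach estimates products of fractional powers of the shifted operators and their inverses (see, e.g., [2, 5], and [10, 11] for Hilbert space valued outputs). We compare only the quadratic forms of the two operators. After this step only the empirical operator remains, and the proof reduces to the scalar inequalities that define the scheme.

The ingredients have precedents. The two-term error identity is standard in regularization theory (cf. [1]). A comparison of the true and empirical norms was used in [3] to choose the regularization parameter. The concentration inequality is due to Pinelis [14], and our derivation combines his use of the hyperbolic cosine with Hoeffding's chord argument [6]. Our contribution is to show that the norm comparison, taken in squared form, replaces the whole perturbation analysis of [12] with no loss in the estimate.

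Section 2 fixes the setting and bounds the sampling error. Section 3 introduces the regularization scheme and the norm comparison. In Section 4 we prove the theorem and compare the argument with earlier ones.

## 2 Definitions, notation and concepts

Let $\mu$ be a Borel probability measure on $\mathcal X\subset\mathbb R^d$, and write $L_{2,\mu}=L_2(\mathcal X,\mu)$. Fix $t\ge0$ and let $\rho_t(x,dy)$ be the transition kernel of a Markov process on $\mathcal X$. The Koopman operator acts on bounded measurable functions by
$$(K^tf)(x)=\int f(y)\,\rho_t(x,dy).$$
In [12] the process solves a stochastic differential equation and $\mu$ is invariant. We shall need neither property.

Let $H$ be a real RKHS on $\mathcal X$ with kernel $k$ and feature map $\Phi(x)=k(x,\cdot)$, so that $f(x)=\langle f,\Phi(x)\rangle_H$. We adopt the usual convention that $k$ is measurable and $H$ is separable, under which the Bochner integrals below make sense. Both properties hold if $k$ is continuous.

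**Assumption 2.1.** *The kernel is bounded: $k(x,x)\le\kappa^2$ for some $\kappa>0$ and all $x\in\mathcal X$.*

**Assumption 2.2.** *The pairs $(x_j,y_j)$, $j=0,\dots,m-1$, are independent, $x_j$ has distribution $\mu$, and $y_j$ has conditional distribution $\rho_t(x_j,\cdot)$.*

Like [12], we work in the case where the Koopman operator can be represented on $H$, that is,
$$K^tH\subset H.\tag{2.1}$$
This is condition (i) of [12, Proposition 2.1]. It is not repeated in the statement of the theorem there, but it enters the proof through formula (2.6) of that paper. Without it the theorem is false (see Remark 4.2).

The inclusion (2.1) is only required up to equality $\mu$-a.e. For $f\in H$, let $K_H^tf$ be the unique element of $H$ that equals $K^tf$ a.e. and is orthogonal to all elements of $H$ vanishing a.e. Convergence in $H$ implies uniform convergence, which $K^t$ preserves. Hence the linear operator $K_H^t$ has a closed graph and is bounded (this is the argument of [4]). Put
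$$M=\|K_H^t\|_{H\to H}.$$

The covariance and cross-covariance operators on $H$, and their empirical versions, are
$$C_Hf=\int f(x)\Phi(x)\,d\mu(x),\qquad C_H^tf=\int (K^tf)(x)\Phi(x)\,d\mu(x),$$
$$C_H^mf=\frac1m\sum_{j=0}^{m-1}f(x_j)\Phi(x_j),\qquad C_H^{m,t}f=\frac1m\sum_{j=0}^{m-1}f(y_j)\Phi(x_j).$$
The operator $C_H^m$, denoted by $\mathcal E_m\mathcal E_m^*$ in [12], is self-adjoint, nonnegative and of finite rank. Directly from the definitions,
$$\langle C_Hf,f\rangle_H=\|f\|_{L_{2,\mu}}^2,\qquad C_HK_H^t=C_H^t.\tag{2.2}$$

For $\delta\in(0,1)$ we set
$$\varepsilon=4\kappa^2\,\frac{\log^{1/2}\frac2\delta}{m^{1/2}}.\tag{2.3}$$
The next statement is a special case of Pinelis's inequality [14]. We prove it so that the argument is complete.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*
$$\|C_H^m-C_H\|_{H\to H}\le\varepsilon,\qquad\|C_H^{m,t}-C_H^t\|_{H\to H}\le\varepsilon.\tag{2.4}$$

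*Proof.* Let $s$ be a fixed vector in a real separable Hilbert space, let $a=\|s\|$, and let $\xi$ be a random vector with $\mathbb E\xi=0$ and $\|\xi\|\le c$. Then
$$\|s+\xi\|^2\le V:=a^2+c^2+2\langle s,\xi\rangle.$$
The variable $V$ lies in $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt v=\sum_{n\ge0}v^n/(2n)!$ is increasing and convex for $v\ge0$. Bounding it by its chord, we get
$$\mathbb E\cosh\|s+\xi\|\le\tfrac12\big(\cosh(a-c)+\cosh(a+c)\big)=\cosh a\,\cosh c\le e^{c^2/2}\cosh\|s\|.\tag{2.5}$$

The operator $f\mapsto f(y)\Phi(x)$ has Hilbert–Schmidt norm $\|\Phi(x)\|_H\|\Phi(y)\|_H\le\kappa^2$. Thus each difference in (2.4) has the form $S/m$, where $S$ is a sum of $m$ independent centered operators of Hilbert–Schmidt norm at most $2\kappa^2$. For $\theta>0$, apply (2.5) with $c=2\theta\kappa^2$ to the summands of $\theta S$ one at a time, conditionally on the preceding ones. This gives $\mathbb E\cosh(\theta\|S\|_{HS})\le e^{2m\theta^2\kappa^4}$. By Markov's inequality with $\theta=\varepsilon/(4\kappa^4)$,
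$$\mathbb P\big(\|S\|_{HS}>m\varepsilon\big)\le2e^{2m\theta^2\kappa^4-m\theta\varepsilon}=2e^{-m\varepsilon^2/(8\kappa^4)}=\frac{\delta^2}2\le\frac\delta2.$$
The Hilbert–Schmidt norm dominates the operator norm, so a union bound proves (2.4). □

## 3 General regularization scheme

A regularization scheme is a family of real functions $g_\alpha$ on $(0,\infty)$, $\alpha>0$, such that for all $\lambda,\alpha>0$
$$|g_\alpha(\lambda)|\le\frac{\gamma_0}\alpha,\qquad\sqrt\lambda\,|g_\alpha(\lambda)|\le\frac{\overline\gamma}{\sqrt\alpha},\qquad\lambda|g_\alpha(\lambda)|\le\tilde\gamma.\tag{3.1}$$
Write $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. As in the proof in [12], where the constant $\gamma_{1/2}$ is used, the scheme is taken to have qualification at least $1/2$. This means that for some $p\ge1/2$
$$\lambda^p|r_\alpha(\lambda)|\le\gamma_p\alpha^p,\qquad\lambda,\alpha>0.\tag{3.2}$$
Examples are the ordinary and iterated Tikhonov methods and the spectral cut-off at level $\alpha$. With $\gamma_*=\max\{1+\tilde\gamma,\gamma_p\}$ we have
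$$|r_\alpha(\lambda)|\le\gamma_*,\qquad\sqrt\lambda\,|r_\alpha(\lambda)|\le\gamma_*\sqrt\alpha.\tag{3.3}$$
Indeed, the first bound follows from (3.1). The second follows from the first if $\lambda\le\alpha$, and from (3.2) if $\lambda>\alpha$.

The approximation studied in [12] is
$$\hat K_\alpha^{m,t}=g_\alpha(C_H^m)\,C_H^{m,t}.$$
It does not depend on the value assigned to $g_\alpha(0)$, because the range of $C_H^{m,t}$ lies in $\operatorname{span}\{\Phi(x_j)\}=(\ker C_H^m)^\perp$. We put $g_\alpha(0)=0$, so that (3.1) and (3.3) also hold at $\lambda=0$.

The following statement bounds any function of the empirical operator directly in the norm in which the error is measured.

**Proposition 3.1.** *If $\|C_H^m-C_H\|_{H\to H}\le\varepsilon$, then for every function $\varphi:[0,\infty)\to\mathbb R$*
$$\|\varphi(C_H^m)\|_{H\to L_{2,\mu}}\le\sup_{\lambda\ge0}\,(\sqrt\lambda+\sqrt\varepsilon)\,|\varphi(\lambda)|.$$

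*Proof.* Let $h\in H$ and $v=\varphi(C_H^m)h$. Using (2.2), and then expanding $h$ in eigenvectors of $C_H^m$, we obtain
$$\|v\|_{L_{2,\mu}}^2=\langle C_Hv,v\rangle_H\le\langle(C_H^m+\varepsilon I)v,v\rangle_H\le\sup_{\lambda\ge0}\,(\lambda+\varepsilon)\varphi(\lambda)^2\,\|h\|_H^2.$$
It remains to note that $\sqrt{\lambda+\varepsilon}\le\sqrt\lambda+\sqrt\varepsilon$. □

## 4 Main result

We now prove [12, Theorem 4.1], together with explicit constants.

**Theorem 4.1.** *In the setting (2.1), (3.1), (3.2), suppose that Assumptions 2.1 and 2.2 hold. Let $m\ge1$, $\delta\in(0,1)$, and let $\varepsilon$ be given by (2.3). Then with probability at least $1-\delta$, for all $\alpha>0$ simultaneously,*
$$\|K^t-\hat K_\alpha^{m,t}\|_{H\to L_{2,\mu}}\le\gamma_*M\big(\sqrt\alpha+\sqrt\varepsilon\big)+(M+1)\,\varepsilon\left(\frac{\overline\gamma}{\sqrt\alpha}+\frac{\gamma_0\sqrt\varepsilon}\alpha\right).\tag{4.1}$$
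*In particular,*
$$\|K^t-\hat K_\alpha^{m,t}\|_{H\to L_{2,\mu}}\le\gamma\left(\sqrt\alpha+\frac{\log^{3/4}\frac2\delta}{m^{1/4}}+\frac{\log^{1/2}\frac2\delta}{\sqrt{\alpha m}}+\frac{\log^{3/4}\frac2\delta}{\alpha m^{3/4}}\right),\tag{4.2}$$
*and the choice $\alpha\asymp m^{-1/2}$ gives*
$$\|K^t-\hat K_\alpha^{m,t}\|_{H\to L_{2,\mu}}\le\gamma\,m^{-1/4}\log^{3/4}\frac2\delta.\tag{4.3}$$
*Here $\gamma$ depends only on $\kappa$, $M$, the constants of the scheme and, in (4.3), the constants in $\alpha\asymp m^{-1/2}$.*

*Proof.* By Proposition 2.1 it suffices to argue on the event (2.4), which does not depend on $\alpha$. Let $\|f\|_H\le1$ and $u=K_H^tf$, so that $u=K^tf$ a.e. and $\|u\|_H\le M$. By (2.2), $C_Hu=C_H^tf$. Hence the residual of $u$ in the empirical equation,
$$w:=C_H^mu-C_H^{m,t}f=(C_H^m-C_H)u-(C_H^{m,t}-C_H^t)f,$$
satisfies $\|w\|_H\le(M+1)\varepsilon$. By the definitions of $r_\alpha$ and $w$,
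$$u-\hat K_\alpha^{m,t}f=r_\alpha(C_H^m)\,u+g_\alpha(C_H^m)\,w.$$
Apply Proposition 3.1 with $\varphi=r_\alpha$ and with $\varphi=g_\alpha$. In view of (3.3) and (3.1),
$$\|K^tf-\hat K_\alpha^{m,t}f\|_{L_{2,\mu}}\le\gamma_*\big(\sqrt\alpha+\sqrt\varepsilon\big)\|u\|_H+\left(\frac{\overline\gamma}{\sqrt\alpha}+\frac{\gamma_0\sqrt\varepsilon}\alpha\right)\|w\|_H,$$
which proves (4.1).

Since $\log\frac2\delta>\frac12$, we have $\log^q\frac2\delta\le2\log^{3/4}\frac2\delta$ for $0\le q\le3/4$. Substituting (2.3) into (4.1) therefore yields (4.2) and (4.3). □

**Remark 4.1.** The proof in [12] rewrites the norm by means of $C_H^{1/2}$ and splits the error into seven terms. Four of them contain $C_H^{1/2}-(C_H^m)^{1/2}$, and their estimates rest on the perturbation inequality
$$\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$$
for nonnegative operators. That proof also imports two concentration bounds and a result on the product $C_H^{-1}C_H^t$. The other approach mentioned in the introduction controls operators such as $(C_H+\alpha I)^{1/2}(C_H^m+\alpha I)^{-1/2}$. It gives faster rates under spectral assumptions, but it relies on Bernstein-type inequalities, together with the Cordes inequality or a lower bound on $m$ in terms of $\alpha$.

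The proof above has two terms and needs none of these tools. Beyond elementary facts about Hilbert spaces and expectations, it uses the closed graph theorem, to see that $M<\infty$, and the diagonalization of one self-adjoint operator of finite rank. It also gives slightly more. By (4.1), the exponent of the logarithm in the second term of (4.2) can be lowered to $1/4$, and the choice $\alpha=\varepsilon$ yields the bound $\gamma\,m^{-1/4}\log^{1/4}\frac2\delta$.

**Remark 4.2.** The conditions (2.1) and $p\ge1/2$ are used in the proof in [12] but left implicit in its statement. Neither can be omitted.

For (2.1), take the rotation of the unit circle, $(K^tf)(\vartheta)=f(\vartheta+t)$, with the uniform measure $\mu$. It arises from a linear drift and zero diffusion. Let
$$k(\vartheta,\vartheta')=\cos\vartheta\cos\vartheta'+\sum_{n\ge2}2^{-n}\cos n(\vartheta-\vartheta').$$
This kernel is bounded and continuous. It is also strictly positive definite: for distinct points $\vartheta_j$, the equations $\sum_ja_je^{in\vartheta_j}=0$, $n\ge2$, force all $a_j=0$ by Vandermonde's determinant. The function $\cos\vartheta$ has norm one in $H$, while its image $-\sin\vartheta$ under $K^{\pi/2}$ is orthogonal to $H$ in $L_{2,\mu}$. Thus every approximation of $K^{\pi/2}$ with values in $H$ has error at least $1/\sqrt2$.

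For the qualification, let $0<p<1/2$ and define $g_\alpha$ by $r_\alpha(\lambda)=(\alpha/(\alpha+\lambda))^p$. Then $0\le g_\alpha(\lambda)\le\min\{p/\alpha,1/\lambda\}$, so (3.1) holds, and (3.2) holds with this $p$. If $\mathcal X$ is a single point and $k=1$, the error equals $r_\alpha(1)$. For $\alpha=m^{-1/2}$ this is of order $m^{-p/2}$, so (4.3) fails.
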